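# Inertia and the maximal-residual rule for multiple-sets split feasibility problems: slowdown, divergence and optimal acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether inertia accelerates greedy projection methods for the multiple-sets split feasibility problem with $m$ constraints in real Hilbert spaces. For the existing self-adaptive maximal-residual scheme we give two negative answers. On affine problems with a source condition, for bounded step sizes and constant parameters in an explicit range, we determine the worst-case convergence exponent over all $m$ and show that it strictly decreases as the inertia grows. With inertia of Nesterov type and any sufficiently small limiting relaxation, the scheme diverges from an open set of initial pairs on three planes in $\mathbb R^4$. We then show that a selection rule with memory restores acceleration. A deterministic self-adaptive inertial algorithm, which corrects the iterate with one constraint per step, converges strongly on every consistent convex problem, with error $O(m/n)$ when a multiplier exists. For affine constraints, a variant has error $O(\sqrt{m\log m}/n)$ for multipliers bounded in $\ell^1$. Among methods that add one residual direction per step, and for $n\ge m$, the first rate is optimal and the second is optimal up to $\sqrt{\log m}$.

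**Keywords:** multiple-sets split feasibility problem; maximal-residual rule; inertial method; strong convergence; worst-case rate

**Mathematics Subject Classification:** 47J25, 65K05, 90C25

## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator, and $P_S$ is the metric projection onto $S$. Given closed convex sets $C_i\subset H_1$ and $Q_j\subset H_2$, the multiple-sets split feasibility problem [1, 2] is to find

$$x\in\bigcap_{i=1}^{m_1}C_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^{m_2}Q_j. \tag{1.1}$$

We denote its solution set by $\Gamma$, put $m=m_1+m_2$, and allow $m_2=0$.

Replacing the sets by zero sets of maximal monotone operators gives the generalized split variational inclusion problem. For that problem, Chuasuk et al. [3] proposed an inertial method that acts only on the largest residuals. Zhao, Dong and Huang [4] added a paramonotone equilibrium constraint. For Problem (1.1), their algorithm reads

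$$\begin{cases}x_n=u_n+\alpha_n(u_n-u_{n-1}),\\ d_n=(I-P_{C_{i_n}})x_n+A^*(I-P_{Q_{j_n}})Ax_n,\\ u_{n+1}=a_nu_n+(1-a_n)(x_n-\xi_nd_n).\end{cases} \tag{1.2}$$

Here $C_{i_n}$ is farthest from $x_n$, $Q_{j_n}$ is farthest from $Ax_n$, and

$$\xi_n=\frac{\delta_n}2\min\Big\{\frac{\rho(x_n)^2}{\|d_n\|^2},\Xi\Big\},\qquad \rho(x)^2=\max_i\operatorname{dist}(x,C_i)^2+\max_j\operatorname{dist}(Ax,Q_j)^2,$$

with $\xi_n=0$ if $d_n=0$. In [4], $a_n\to\frac12$ and $\Xi=\infty$. The cap $\Xi\ge1$ is our addition, and it has no effect when $m_2=0$.

The inertial term is introduced in [4] for speed, but no rate is proved. It is also restricted by an on-line rule that forces $\sum\alpha_n\|u_n-u_{n-1}\|<\infty$, and removing this rule is proposed there as future work. We do not use the convergence theorem of [4]: its step from (3.30) to (3.31) needs the inner product of a weakly null sequence with a merely bounded one to tend to zero.

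Without inertia and for hyperplanes, (1.2) is matching pursuit with relaxation. In the unrelaxed case and under an $\ell^1$ source condition, DeVore and Temlyakov [5] proved the rate $n^{-1/6}$. Sil'nichenko [6] improved the exponent to $0.182\ldots$, and Klusowski and Siegel [7] showed that this exponent is sharp. Borodin and Kopecká [8] developed the link with remotest projections. For cyclic projections onto finitely many subspaces, Reich and Zalas [9] obtained $n^{-1/2}$ under the source condition.

If the constraint is chosen at random, inertia does help. Accelerated coordinate descent [10, 11] and its Kaczmarz and Dykstra versions [12, 13] have expected error $O(m/n)$. Greedy selection has been harder to accelerate. The methods with guarantees in [14, 15] use a second, random index, and the fully greedy method of [14] is analysed only under an additional technical condition. The methods of [16, 17] update all blocks of an auxiliary sequence at every step. To our knowledge, no deterministic rule using a bounded number of blocks per step was known to match the randomized bound.

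Our aim is to determine what inertia does to greedy selection. The results are as follows.

1. A self-adaptive inertial algorithm with one greedily chosen constraint per step converges strongly on every consistent problem (1.1), without an on-line rule. When a multiplier exists, it attains the order of the randomized bound deterministically (Theorem 3.1).
2. For affine constraints, a variant improves on that bound by a factor of order up to $\sqrt{m/\log m}$ (Theorem 3.2). A lower bound matches both rates, up to $\sqrt{\log m}$ in the second case (Theorem 3.3).
3. For (1.2) itself, with a finite cap and constant parameters in an explicit range, we find the exact worst-case exponent on affine problems under the source condition. It strictly decreases with the inertia (Theorem 3.4).
4. In the Nesterov regime $a_n\to0$, $\alpha_n\to1$, which lies outside the range of [4], the scheme (1.2) can diverge for every limiting relaxation $\delta\in(0,12/7)$ (Theorem 3.5).

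We treat Problem (1.1) only, and not general monotone operators or equilibrium constraints.

Several tools are borrowed. We use the dual view of Dykstra's method [18], Nesterov's accumulated lower models [19], and the convex-combination argument of [11]. Algorithm 3.2 combines an $\ell^p$ mirror step, as in [17], with the error-memory idea of [20]. The lower bound adapts the chain example of [21]. The device that enforces the source condition in Theorem 3.4 is adapted from [7], and orbits built on roots of unity were used against the heavy-ball method in [22].

## 2. Preliminaries

List the constraints as $K_ix\in S_i$, $1\le i\le m$, where each pair $(K_i,S_i)$ is of the form $(I,C_j)$ or $(A,Q_j)$. Put $R_ix=(I-P_{S_i})K_ix$. For a tuple $w=(w_1,\dots,w_m)$, let $\|w\|_p$ be the $\ell^p$ norm of $(\|w_i\|)_i$. Symbols introduced inside a proof are local to it.

**Definition 2.1.** Let $u\in H_1$ and $u^*=P_\Gamma u$. A *multiplier* for $u$ is a tuple $c$ such that $u-u^*=\sum_iK_i^*c_i$ and each $c_i$ lies in the normal cone of $S_i$ at $K_iu^*$. The existence of a multiplier is the *source condition*.

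If $F$ is convex and differentiable, $B',\beta\ge0$, $B=B'+\beta$ and $By=B'w+\beta z$, then the gradient inequality at $y$ gives

$$BF(y)\le B'F(w)+\beta\big[F(y)+\langle\nabla F(y),z-y\rangle\big]. \tag{2.1}$$

**Lemma 2.1.** Let $\Gamma\neq\emptyset$, $u^*=P_\Gamma u_0$, and let $\sigma_i$ be the support function of $S_i$. Define

$$X(w)=u_0-\sum_iK_i^*w_i,\quad F(w)=\tfrac12\|X(w)-u^*\|^2,\quad \psi(w)=\sum_i\big[\sigma_i(w_i)-\langle w_i,K_iu^*\rangle\big],$$

and $G=F+\psi$. Then $\psi\ge0$, $\inf G=0$, and $G(c)=0$ for every multiplier $c$ for $u_0$.

*Proof.* Only $\inf G=0$ needs an argument. Let $x_\tau$ minimize $\|x-u_0\|^2+\tau\sum_i\|R_ix\|^2$, and put $w_i=\tau R_ix_\tau$. Then $X(w)=x_\tau$ and $\sigma_i(w_i)\le\langle w_i,K_ix_\tau\rangle$. Hence

$$G(w)\le\tfrac12\|x_\tau-u^*\|^2+\langle u_0-x_\tau,x_\tau-u^*\rangle=\tfrac12\|u_0-u^*\|^2-\tfrac12\|u_0-x_\tau\|^2.$$

As $\tau\to\infty$, the points $x_\tau$ stay bounded and $R_ix_\tau\to0$. Their weak cluster points therefore lie in $\Gamma$, so $\liminf\|u_0-x_\tau\|\ge\|u_0-u^*\|$. ∎

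**Lemma 2.2.** Let $1<p\le2$, $q=p/(p-1)$ and $\Omega(h)=\|h\|_q^2/(2q-2)$. Then

$$\langle c,h\rangle-\Omega(h)\le\tfrac{q-1}2\|c\|_p^2,\qquad \|\nabla\Omega(h)-\nabla\Omega(h')\|_1\le m^{2/q}\|h-h'\|_\infty.$$

*Proof.* The first bound follows from the Hölder and Young inequalities. For $h\ne0$, differentiation and Hölder's inequality give

$$0\le\Omega''(h)[k,k]\le\|h\|_q^{2-q}\sum_i\|h_i\|^{q-2}\|k_i\|^2\le\|k\|_q^2\le m^{2/q}\|k\|_\infty^2.$$

Apply the Cauchy–Schwarz inequality to $\Omega''(h)$ and integrate along a segment. ∎

The exponent in Theorem 3.4 is defined by an extremal problem.

**Definition 2.2.** For $\nu\ge0$, let $\mathcal K_\nu$ consist of the Lipschitz functions $k:[0,\infty)\to\mathbb R$ with $k(0)=0$ and $k(1)=1$ for which $\kappa(t)=e^{\nu t/2}k(e^t)$ is positive definite on $\mathbb R$. For $0<\theta<1$, put

$$\nu(\theta)=\inf\Big\{\nu:\ \operatorname{Lip}(k)\le\frac\nu{2\theta}\text{ for some }k\in\mathcal K_\nu\Big\},\qquad\gamma(\theta)=\frac{\nu(\theta)}{2\nu(\theta)+4}.$$

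By positive definiteness, each $k\in\mathcal K_\nu$ is represented by a curve $y:(0,\infty)\to\ell^2$, smooth if $k$ is smooth, with

$$\langle y(\sigma),y(\tau)\rangle=\tau^{-\nu}k(\sigma/\tau). \tag{2.2}$$

**Lemma 2.3.**

1. The infimum is attained, and $2\theta\le\nu(\theta)\le6$. Thus $0<\gamma(\theta)\le3/8$.
2. If $\nu>\nu(\theta)$, some smooth $k\in\mathcal K_\nu$ with compact support in $(0,\infty)$ has $\operatorname{Lip}(k)<\nu/(2\theta)$.
3. The function $\gamma$ is strictly increasing.

*Proof.* (1) The lower bound follows from $\operatorname{Lip}(k)\ge1$. For $\nu=6$, take $k(u)=u\,(2/(1+u^6))^{4/3}$. Then $\kappa(t)=(\cosh3t)^{-4/3}$ is positive definite, because $(x+y)^{-4/3}$ is a positive definite kernel on $(0,\infty)$. Also $-3\le k'\le2^{4/3}<3$. Attainment follows from the Arzelà–Ascoli theorem.

(2) Let $\nu_0=\nu(\theta)$ and $L=\nu_0/(2\theta)$, and let $y$ represent an extremal function. For $T>1$ define

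$$\tilde y(\tau)=\begin{cases}\tau y(1),&0\le\tau\le1,\\ y(\tau),&1\le\tau\le T,\\ (1-L(\tau-T)/T)_+\,y(T),&\tau\ge T.\end{cases}$$

Let $E=\|\tilde y\|^2$, and let $r(\tau)$ be the Lipschitz constant of $\sigma\mapsto\langle\tilde y(\sigma),\tilde y(\tau)\rangle$.

For $\tau\in[1,T]$ we have $r(\tau)\le L\tau^{-\nu_0-1}=-E'(\tau)/(2\theta)$. This follows from (2.2) for $\sigma\le T$, and from the Cauchy–Schwarz inequality for $\sigma\ge T$. By homogeneity, $r\le L$ on $[0,1]$ and $r\le-E'/2$ beyond $T$. Put

$$I=\int_0^\infty E\,\tau^{\nu-1}d\tau,\qquad k(u)=\frac1I\int_0^\infty\langle\tilde y(u\tau),\tilde y(\tau)\rangle\tau^{\nu-1}d\tau.$$

The associated $\kappa$ is the normalized autocorrelation of $e^{\nu t/2}\tilde y(e^t)$, so it is positive definite. Integration by parts gives

$$I\operatorname{Lip}(k)\le\int_0^\infty r\,\tau^\nu d\tau\le L+\frac{1+\nu I}{2\theta}-\frac{1-\theta}{2\theta}T^{\nu-\nu_0}.$$

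Hence $k\in\mathcal K_\nu$, and $\operatorname{Lip}(k)<\nu/(2\theta)$ for large $T$.

Now multiply $\kappa$ by $(1-\varepsilon|t|)_+$, convolve with a smooth positive definite probability density supported in $[-\varepsilon,\varepsilon]$, and renormalize. These operations preserve positive definiteness. Since $|k(u)|\le u\operatorname{Lip}(k)$, they increase $\operatorname{Lip}(k)$ by at most a factor that tends to $1$ as $\varepsilon\to0$.

(3) Let $\theta'<\theta$. An extremal function for $\theta$ satisfies $\operatorname{Lip}(k)<\nu_0/(2\theta')$, and the smoothing above preserves this strict inequality. For $\nu$ slightly below $\nu_0$, the function $u^{(\nu_0-\nu)/2}k(u)$ then lies in $\mathcal K_\nu$ and has Lipschitz constant below $\nu/(2\theta')$. ∎

## 3. Main results

We use the following conditions.

**(A1)** The sets $S_i$ are closed and convex, and $\Gamma\ne\emptyset$.

**(A2)** The sets $S_i$ are affine, and $\|A\|\le1$.

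Both new algorithms use Nesterov's two-sequence form of inertia. For each constraint they store the correction $z_i$ applied so far, and they compare it with a target $\tilde z_i$ computed from the whole history.

**Algorithm 3.1.** Initialization. Pick $u_0\in H_1$. Set $v_0=u_0$, $B_0=L=1$, and $z_i=0$, $\zeta_i=0$ for all $i$. For $n\ge1$, proceed as follows.

Step 1. Find $\beta_n>0$ with $4m^2L\beta_n^2=B_{n-1}+\beta_n=:B_n$. Compute

$$x_n=u_{n-1}+\frac{\beta_n}{B_n}(v_{n-1}-u_{n-1}),\qquad\bar x_n=\frac1{B_n-1}\sum_{k=1}^n\beta_kx_k.$$

Step 2. For each $i$, compute $p_i=P_{S_i}K_i\bar x_n$, $\tilde z_i=(B_n-1)(K_i\bar x_n-p_i)$, and the score

$$g_i=\langle\tilde z_i-z_i,K_ix_n\rangle-\langle\tilde z_i,p_i\rangle+\zeta_i.$$

Step 3. Let $i$ maximize $g_i$, and put $b_n=\tilde z_i-z_i$. If $\|K_i^*b_n\|^2>L\|b_n\|^2$, double $L$ and return to Step 1.

Step 4. Compute

$$u_n=x_n-\frac{2m\beta_n}{B_n}K_i^*b_n,\qquad v_n=v_{n-1}-K_i^*b_n.$$

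For this $i$ only, replace $z_i$ by $\tilde z_i$ and $\zeta_i$ by $\langle\tilde z_i,p_i\rangle$.

For affine constraints we can keep the classical maximal-residual step, and use the memory only to steer the inertia.

**Algorithm 3.2.** Initialization. Fix $p,q,\Omega$ as in Lemma 2.2, and put $M=m^{1+2/q}$. Pick $u_0$, and set $v_0=u_0$, $h_0=0$ and $z=0$.

Step 1. Compute $x_n=u_{n-1}+\frac2{n+1}(v_{n-1}-u_{n-1})$ and $r_n=(R_ix_n)_{i\le m}$.

Step 2. Let $i$ maximize $\|R_ix_n\|$, and put $u_n=x_n-K_i^*R_ix_n$.

Step 3. Compute $h_n=h_{n-1}+\frac n{4M}r_n$ and $\tilde z=\nabla\Omega(h_n)$.

Step 4. Let $j$ maximize $\|\tilde z_j-z_j\|$. Put $v_n=v_{n-1}-K_j^*(\tilde z_j-z_j)$, and replace $z_j$ by $\tilde z_j$.

In the next two proofs, $z_n$ denotes the stored tuple after iteration $n$, and $\tilde z_n$ denotes the target tuple used in that iteration.

**Theorem 3.1.** Suppose (A1) holds. Then the sequence generated by Algorithm 3.1 converges strongly to $u^*=P_\Gamma u_0$. With $\bar L=\max\{1,2\|A\|^2\}$, at most $\log_2\bar L$ doublings occur in total. If $c$ is a multiplier for $u_0$, then

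$$\|u_n-u^*\|\le\frac{4m\sqrt{\bar L}}n\big(\|u_0-u^*\|^2+\|c\|_2^2\big)^{1/2}.$$

*Proof.* **Step 1.** We estimate the weights. A doubling requires $L<\|A\|^2$, so $L\le\bar L$ throughout. Since $\beta_n/B_n=1/(2m\sqrt{LB_n})\le1/(2m)$ and $L$ never decreases,

$$\frac{\beta_{n+1}^2}{\beta_n^2}\le\frac{B_{n+1}}{B_n}\le\frac{2m}{2m-1}.$$

Also $\sqrt{B_n}-\sqrt{B_{n-1}}\ge\beta_n/(2\sqrt{B_n})$. Therefore

$$(2m-1)\beta_1\le1,\qquad(2m-1)\beta_{n+1}\le2m\beta_n,\qquad\sqrt{B_n}\ge1+\frac n{4m\sqrt{\bar L}}. \tag{3.1}$$

**Step 2.** We pass to the dual problem of Lemma 2.1. Put $w_0=0$ and

$$B_ny_n=B_{n-1}w_{n-1}+\beta_nz_{n-1},\qquad w_n=y_n+\frac{2m\beta_n}{B_n}(z_n-z_{n-1}). \tag{3.2}$$

By induction, $u_n=X(w_n)$, $x_n=X(y_n)$ and $v_n=X(z_n)$. Define

$$\ell_n(w)=F(y_n)+\langle\nabla F(y_n),w-y_n\rangle+\psi(w),\qquad\Psi_n(w)=\tfrac12\|w\|_2^2+\sum_{k=1}^n\beta_k\ell_k(w).$$

Then $\ell_n\le G$. Up to a constant, $\ell_n(w)=\sum_i\ell_{n,i}(w_i)$, where $\ell_{n,i}=\sigma_i-\langle K_ix_n,\cdot\rangle$.

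The vector $\tilde z_{n,i}$ is normal to $S_i$ at $p_i$. Hence $p_i\in\partial\sigma_i(\tilde z_{n,i})$ and $\sigma_i(\tilde z_{n,i})=\langle\tilde z_{n,i},p_i\rangle$. It follows that

$$\tilde z_n=\operatorname{argmin}\Psi_n,\qquad g_i=\ell_{n,i}(z_{n-1,i})-\ell_{n,i}(\tilde z_{n,i}). \tag{3.3}$$

By (3.2),

$$B_nw_n=z_0+\sum_{k=1}^n\beta_k\big[2mz_k-(2m-1)z_{k-1}\big].$$

By (3.1), the coefficients of $z_0,\dots,z_n$ in this expression are nonnegative, and they sum to $B_n$. Convexity of $\psi$ gives $B_nG(w_n)\le U_n$, where

$$U_n=B_nF(w_n)+\psi(z_0)+\sum_{k=1}^n\beta_k\big[2m\psi(z_k)-(2m-1)\psi(z_{k-1})\big].$$

**Step 3.** We show that $V_n=U_n+\Psi_n(z_n)-2\min\Psi_n$ is nonincreasing.

Expand the quadratic $F$ at $y_n$. By the acceptance test, the second-order term of $B_nF(w_n)$ is $\|K_i^*b_n\|^2/(2L)\le\frac12\|b_n\|^2$. With (2.1) and (3.3), we obtain

$$U_n-U_{n-1}\le\beta_n\ell_n(z_{n-1})-2m\beta_n\max_ig_i+\tfrac12\|b_n\|^2.$$

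The function $\Psi_n$ is separable and $1$-strongly convex, and the selected block is moved to its minimizer. Hence

$$\Psi_n(z_n)-\Psi_{n-1}(z_{n-1})\le\beta_n\ell_n(z_{n-1})-\tfrac12\|b_n\|^2.$$

Finally,

$$\min\Psi_n-\min\Psi_{n-1}\ge\beta_n\ell_n(\tilde z_n)=\beta_n\ell_n(z_{n-1})-\beta_n\sum_ig_i.$$

Together these give $V_n-V_{n-1}\le2\beta_n\big(\sum_ig_i-m\max_ig_i\big)\le0$.

**Step 4.** Since $V_0=G(0)$ and $\Psi_n(z_n)\ge\min\Psi_n$, every $w$ satisfies

$$B_nG(w_n)\le G(0)+\min\Psi_n\le G(0)+\tfrac12\|w\|_2^2+(B_n-1)G(w). \tag{3.4}$$

Now $\frac12\|u_n-u^*\|^2\le G(w_n)$ and $B_n\to\infty$. Thus $\inf G=0$ gives strong convergence. Taking $w=c$ and using (3.1) gives the rate. ∎

**Theorem 3.2.** Suppose (A1) and (A2) hold. Let $u^*=P_\Gamma u_0$, and let $c$ be a multiplier for $u_0$. Then Algorithm 3.2 satisfies

$$\|u_n-u^*\|\le\sqrt{8(q-1)}\;\frac{m^{3/2-1/p}}n\,\|c\|_p.$$

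In particular, the choice $q=2+2\ln m$ gives

$$\|u_n-u^*\|\le\frac{\sqrt{8e\,m(1+2\ln m)}}n\,\|c\|_1.$$

*Proof.* **Step 1.** Restrict $F$ to the product of the normal spaces of the sets $S_i$. On this space, $\nabla F(w)=-(R_iX(w))_i$.

Put $\beta_n=n/(4M)$, $B_n=n(n+1)/(8M)$ and $w_0=0$. Define $y_n$ as in (3.2), and obtain $w_n$ from $y_n$ by adding the block of $r_n$ selected in Step 2 of the algorithm. Then $x_n=X(y_n)$ and $u_n=X(w_n)$. Since $\|K_i\|\le1$, we have $F(w_n)\le F(y_n)-\frac12\|r_n\|_\infty^2$. Using (2.1) and convexity, and summing, we get

$$B_N\big(F(w_N)-F(c)\big)\le\sum_{n=1}^N\Big[\beta_n\langle r_n,c-\tilde z_n\rangle+\beta_n\langle r_n,\tilde z_n-z_{n-1}\rangle-\frac{B_n}2\|r_n\|_\infty^2\Big].$$

**Step 2.** Convexity of $\Omega$ gives $\beta_n\langle r_n,\tilde z_n\rangle\ge\Omega(h_n)-\Omega(h_{n-1})$. So the first terms sum to at most

$$\langle c,h_N\rangle-\Omega(h_N)\le\tfrac{q-1}2\|c\|_p^2.$$

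**Step 3.** Put $e_n=\|\tilde z_n-z_{n-1}\|_1$, $e_0=0$ and $s_n=\beta_n\|r_n\|_\infty$. Step 4 of the algorithm removes the largest block of $\tilde z_n-z_{n-1}$. By Lemma 2.2,

$$e_n\le(1-1/m)e_{n-1}+m^{2/q}s_n.$$

The Cauchy–Schwarz inequality and Young's convolution inequality give $\sum_{n\le N}s_ne_n\le M\sum_{n\le N}s_n^2$. Since $M\beta_n^2\le B_n/2$, the second and third terms have a nonpositive total. Therefore

$$F(w_N)-F(c)\le\frac{4(q-1)M\|c\|_p^2}{N^2}. \tag{3.5}$$

As $F(c)=0$, this is the first assertion. For the second, use $m^{2/q}\le e$ and $\|c\|_p\le\|c\|_1$. ∎

To state optimality, call a procedure a *block method* if it has the following form. It starts with $V_0=\{0\}$. At step $n$ it chooses, by any rule, an index $i$ and a vector $b\in\operatorname{span}\{R_ix:x\in u_0+V_{n-1}\}$, and it sets $V_n=V_{n-1}+\mathbb RK_i^*b$. Its output after $N$ steps lies in $u_0+V_N$. An iteration of Algorithm 3.1 is one such step, and an iteration of Algorithm 3.2 is two.

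**Theorem 3.3.** Let $N\ge m\ge2$. There are $m$ subspaces of a Euclidean space and a point $u_0$ with a multiplier $c$ such that $0<\|u_0-u^*\|\le\|c\|_2$, and every output $u$ of $N$ steps of a block method satisfies

$$\|u-u^*\|\ge\frac{m^{3/2-1/p}}{34N}\|c\|_p\qquad(1\le p\le2).$$

*Proof.* Put $k=\lfloor m/2\rfloor$ and $l=\lceil2N/k\rceil+2$, so that $l\le4N/k$. Take an orthonormal basis $e_{j,i}$ with $j\le k$ and $i\le l$. Let $C_{2j-1}^\perp$ be spanned by the vectors $e_{j,i}-e_{j,i+1}$ with $i<l$ odd, and $C_{2j}^\perp$ by those with $i<l$ even. If $m$ is odd, let $C_m$ be the whole space.

For $u_0=\sum_je_{j,1}$, all coordinates of $u^*$ equal $1/l$, and

$$u_0-u^*=\sum_j\sum_{i<l}(1-i/l)(e_{j,i}-e_{j,i+1}).$$

This gives a multiplier with $\|c\|_p\le(2k)^{1/p}\sqrt l$ and $\|c\|_2^2\ge2k(1-1/l)^2\ge\|u_0-u^*\|^2$.

Each step makes at most one new coordinate available. So at least $kl-k-N\ge kl/2$ coordinates of $u$ vanish, and $\|u-u^*\|^2\ge k/(2l)$. The assertion follows from $l\le4N/k$ and $k\ge m/3$. ∎

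We now turn to the scheme (1.2), whose selection rule has no memory. Take constant parameters $a\in[0,1)$, $\alpha\ge0$, $\delta>0$, and put

$$\mu=(1-a)\alpha,\qquad\lambda=\frac{(1-a)\delta}2,\qquad\theta=1-\frac{\lambda(1+2\alpha)}{2(1+\mu)}.$$

**(A3)** $\mu\le a$, $\theta>0$ and $1\le\Xi<\infty$.

For $a=\frac12$, the first two conditions hold for all $0\le\alpha\le1$ and $0<\delta<4$.

Let $\mathcal E_N$ be the supremum of $\|u_N-u^*\|$ over all runs of (1.2) on all problems satisfying (A1) and (A2), with any $m$. Here $u_0$ and $u_1$ are required to have the same projection $u^*$ onto $\Gamma$, and each must have a multiplier with $\|c\|_1\le1$.

**Theorem 3.4.** Suppose (A3) holds. Then

$$\mathcal E_N=N^{-\gamma(\theta)+o(1)}\qquad(N\to\infty).$$

The lower bound already holds for hyperplanes with $m_2=0$. For fixed $a$ and $\delta$, the exponent $\gamma(\theta)$ is strictly decreasing in $\alpha$.

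*Proof.* The last assertion follows from Lemma 2.3, since $\theta$ is strictly decreasing in $\alpha$. Translate so that $u^*=0$. Then $\rho$ is a seminorm with $\rho\le\sqrt2\|\cdot\|$, and $|\langle u_j,\cdot\rangle|\le\rho$ for $j=0,1$. In Steps 1–3, the constants $C$ do not depend on the problem or the run.

**Step 1.** We derive an energy identity. Put $r_n=\rho(x_n)$, $e_n=2\xi_nd_n/\delta$ and $s_n=2\xi_nr_n/\delta$. Then

$$\|e_n\|^2\le\langle e_n,x_n\rangle=s_nr_n,\qquad|\langle e_n,\cdot\rangle|\le s_n\rho,\qquad r_n/2\le s_n\le\Xi r_n.$$

With $\Delta_n=u_n-u_{n-1}$, the scheme becomes $\Delta_{n+1}=\mu\Delta_n-\lambda e_n$. Define

$$\Lambda=\frac\lambda{1-\mu},\quad b=\frac{\alpha(a-\mu)}{1-\mu}\ge0,\quad z_n=u_n+\frac{\mu\Delta_n}{1-\mu},\quad E_n=\|z_n\|^2+\frac{b\|\Delta_n\|^2}{1-\mu}.$$

Then $z_{n+1}=z_n-\Lambda e_n$, $x_n=z_n+b\Delta_n$, and $1-\theta=\Lambda/2+b\lambda/(1+\mu)$. Direct expansion gives

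$$\lambda\langle e_n,\Delta_n\rangle=\frac{\lambda^2\|e_n\|^2}{1+\mu}+\frac{\|\Delta_n\|^2-\|\Delta_{n+1}\|^2}2-\frac{1-\mu}{2(1+\mu)}\|\Delta_n+\Delta_{n+1}\|^2.$$

Consequently,

$$D_n:=E_n-E_{n+1}=2\Lambda\big[s_nr_n-(1-\theta)\|e_n\|^2\big]+\frac b{1+\mu}\|\Delta_n+\Delta_{n+1}\|^2\ge2\theta\Lambda s_nr_n.$$

Since $(1+\mu)\Delta_n=\Delta_n+\Delta_{n+1}+\lambda e_n$, we also have

$$\|e_n\|^2+r_n^2+b\|\Delta_n\|^2\le CD_n,\qquad E_n\le C. \tag{3.6}$$

Put $\tau_1=(1+\mu)/(1-\mu)$ and $\tau_{n+1}=\tau_n+\Lambda s_n$. Then $\langle z_n,x_n\rangle\le\tau_nr_n$. Using $\|z_n\|^2\le2\langle z_n,x_n\rangle+\|x_n-z_n\|^2$ and (3.6), we obtain

$$E_n\le C\tau_n\sqrt{D_n}. \tag{3.7}$$

**Step 2.** We compare the run with Definition 2.2. Let $y$ be piecewise linear with $y(0)=0$ and $y(\tau_n)=z_n$. On each nonempty interval $[\tau_n,\tau_{n+1})$, let $x(\tau)=x_n$, and let $E(\tau)$ pass linearly from $E_n$ to $E_{n+1}$. If $(\tau_n)$ is bounded, then $E_n\to0$ by (3.7), and we extend all three functions by zero.

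The intervals have uniformly bounded length because $\Xi<\infty$. So for almost every $\tau\ge\tau_1$,

$$\operatorname{Lip}\langle y(\cdot),x(\tau)\rangle\le-\frac{E'(\tau)}{2\theta},\qquad\|y-x\|^2+(\sqrt E-\|x\|)^2\le-CE'. \tag{3.8}$$

Fix $0<\nu_1<\nu(\theta)$. We claim that there is $C_1$ such that, for all runs, all $T\ge\tau_1$ and all $0\le\nu\le\nu_1$,

$$I_\nu(T):=\int_{\tau_1}^TE\,\tau^{\nu-1}d\tau\le C_1\big(1+T^\nu E(T)\big). \tag{3.9}$$

Suppose not. Take a sequence of runs and parameters along which $\nu\to\bar\nu$ and $I/(1+T^\nu E(T))\to\infty$, where $I=I_\nu(T)$. Since $E$ is nonincreasing, integration by parts gives, for each fixed $U\ge1$,

$$\int_{\tau_1}^{UT}(-E')\tau^\nu d\tau\le(\nu+o(1))I.$$

Splitting at an arbitrarily large fixed point shows that $\int_{\tau_1}^{UT}(-E')\tau^{\nu-1}d\tau=o(I)$. Also, the integral of $\|y\|^2\tau^{\nu-1}$ over $[\tau_1/U,\tau_1]\cup[T,UT]$ is $o(I)$. With $x_T=x\mathbf 1_{[\tau_1,T]}$, it follows from (3.8) that

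$$\int\|x_T\|^2\tau^{\nu-1}d\tau=(1+o(1))I,\qquad\int_{\tau_1/U}^{UT}\|y-x_T\|^2\tau^{\nu-1}d\tau=o(I).$$

Consider

$$k(u)=\frac1I\int\langle y(u\tau),x_T(\tau)\rangle\tau^{\nu-1}d\tau.$$

We have $k(0)=0$ and $\operatorname{Lip}(k)\le\nu/(2\theta)+o(1)$, so a subsequence converges locally uniformly. For fixed $u>0$, replacing $y$ by $x_T$ changes $k(u)$ by $o(1)$. After this replacement, $e^{\nu t/2}k(e^t)$ is an autocorrelation whose value at $0$ tends to $1$. The limit therefore lies in $\mathcal K_{\bar\nu}$ and has Lipschitz constant at most $\bar\nu/(2\theta)$. This contradicts $\bar\nu<\nu(\theta)$, and (3.9) follows.

**Step 3.** We deduce the upper bound. By (3.9), $TI_\nu'(T)\ge(I_\nu(T)-C_1)/C_1$ almost everywhere. So either $I_\nu\le C_1$ throughout, or $I_\nu$ eventually grows at least like $T^{1/C_1}$.

The second case is impossible for $\nu=0$, since $I_0(T)=O(\log T)$. If it is impossible for $\nu'$, then it is impossible for $\nu'\le\nu<\nu'+1/C_1$, since $I_\nu(T)\le T^{\nu-\nu'}I_{\nu'}(T)$. After finitely many such steps we obtain $I_{\nu_1}\le C_1$.

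Hence $E_n\tau_n^{\nu_1}\le C$. With (3.7), this gives $E_n-E_{n+1}\ge E_n^{2+2/\nu_1}/C$, and so $E_n\le Cn^{-\nu_1/(\nu_1+2)}$. Since $u_n=(1-\mu)z_n+\mu u_{n-1}$, a bound of the same order holds for $\|u_n\|^2$. Now let $\nu_1\uparrow\nu(\theta)$.

**Step 4.** For the lower bound, we build a run from a slow part and an oscillating part.

Fix $\nu>\nu(\theta)$. Take $k$ from Lemma 2.3(2) and $y$ from (2.2), and put

$$g=\frac\nu{2\nu+4},\qquad Y(t)=y\big(t^{1/(\nu+2)}\big),\qquad\varrho(t)=t^{-g-1/2}.$$

Then $\|Y(t)\|=t^{-g}$. By scaling, $\|Y'(t)\|=O(t^{-g-1})$ and $\|Y''(t)\|=O(t^{-g-2})$. Moreover,

$$-\langle Y'(s),Y(t)\rangle=g\,\varrho(s)\varrho(t)\,\Theta(s/t),\qquad\Theta(u)=-\frac2\nu k'\big(u^{1/(\nu+2)}\big).$$

Here $\theta\sup|\Theta|<1$, and $\Theta(1)=1$ because $\kappa$ is even.

Next take orthonormal vectors $f_j$ orthogonal to the curve, and an integer $W\ge4$. Put

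$$\hat u_n=(-1)^n\eta\sum_{j=n+1}^{n+W}f_j,\qquad\hat x_n=(1+\alpha)\hat u_n-\alpha\hat u_{n-1},$$

$$\lambda\hat e_n=-\hat u_{n+1}+(1+\mu)\hat u_n-\mu\hat u_{n-1},$$

where $\eta>0$ is chosen so that $\|\hat e_n\|=1$. Then

$$\phi(j):=\langle\hat x_n,\hat e_{n+j}\rangle=(-1)^j\frac{\eta^2}\lambda\sum_{i=-2}^1w_i\,(W-|j-i|)_+,$$

with

$$w_{-2}=\alpha,\quad w_{-1}=1+2\alpha+\alpha\mu,\quad w_0=(1+\alpha)(1+\mu)+\alpha\mu,\quad w_1=(1+\alpha)\mu.$$

We have $\phi(j)<\phi(0)$ for $j\ne0$. For odd $j$, this is clear from the sign. For even $j$, monotonicity reduces it to $j=\pm2$. At these two points the sum is smaller than at $0$ by $2(w_{-2}+w_{-1}+w_0)$ and by $2(w_0+w_1-w_{-2})$, and both numbers are positive.

As $W\to\infty$, we have $\eta^2W\to\lambda^2/(2+2\mu)^2$. Since $\sum w_i=(1+2\alpha)(2+2\mu)$, both $\phi(0)$ and $\sup|\phi|$ tend to $1-\theta$. Fix $W$ so large that $\theta'=1-\phi(0)$ satisfies

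$$0<\theta'\sup|\Theta|<1,\qquad|\theta'+\phi(j)|<1\quad(j\ne0). \tag{3.10}$$

**Step 5.** We combine the two parts. Let $t_0=T$, $t_1=T+1$, and $h_n=t_{n+1}-t_n\in[1-\varepsilon,1+\varepsilon]$. With $\chi=(\Lambda\theta'/g)^{1/2}$, define

$$u_n=\chi Y(t_n)+\varrho(t_n)\hat u_n,\qquad x_n=u_n+\alpha\Delta_n,\qquad\lambda e_n=\mu\Delta_n-\Delta_{n+1}.$$

Write $\varrho_n=\varrho(t_n)$ and $\omega_n=(h_n-\mu h_{n-1})/(1-\mu)$. Taylor's formula gives

$$x_n=\chi Y(t_n)+\varrho_n\hat x_n+O(\varrho_nt_n^{-1/2}),\qquad e_n=-\frac{\chi\omega_n}\Lambda Y'(t_n)+\varrho_n\hat e_n+O(\varrho_n/t_n).$$

Because $k$ has compact support, $\langle x_n,e_l\rangle$ vanishes when $t_l/t_n$ lies outside a fixed compact subset of $(0,\infty)$. Hence, as $T\to\infty$ and uniformly in $n$, $l$ and the increments,

$$\langle x_n,e_l\rangle=\varrho_n\varrho_l\big[\theta'\omega_l\Theta(t_l/t_n)+\phi(l-n)+o(1)\big],\qquad\|e_l\|=\varrho_l(1+o(1)). \tag{3.11}$$

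Choose $\varepsilon$ small and then $T$ large. By (3.11),

$$\langle x_n,e_n\rangle-\|e_n\|^2=\varrho_n^2\big[\theta'(\omega_n-1)+o(1)\big].$$

This has opposite signs at $h_n=1\pm\varepsilon$, so we can choose $h_1,h_2,\dots$ successively to make it vanish. Then $e_n=(I-P_{C_n})x_n$ for the hyperplane $C_n=e_n^\perp$.

By (3.10) and (3.11), $\operatorname{dist}(x_n,C_l)<\operatorname{dist}(x_n,C_n)$ for $l\ne n$. Indeed, $\Theta(t_l/t_n)=1+o(1)$ if $|l-n|\le W+2$, and $\phi(l-n)=0$ otherwise. So $(u_n)$ obeys (1.2).

It remains to enforce the source condition. Let $f_*$ be a new orthogonal unit vector. Add four hyperplanes with unit normals

$$\varepsilon'u_j\pm(1-\varepsilon'^2\|u_j\|^2)^{1/2}f_*,\qquad j=0,1.$$

Since $\langle u_j,x_n\rangle=0$ for all large $n$, they are never selected if $\varepsilon'$ is small. Each $\varepsilon'u_j$ is the mean of two unit normals. For every $N$, the scaled sequence $(\varepsilon'u_n)_{n\le N}$ is thus admissible for the problem formed by these four hyperplanes and $C_1,\dots,C_N$. Therefore $\mathcal E_N\ge\varepsilon'\chi(T+2N)^{-g}$. Let $\nu\downarrow\nu(\theta)$. ∎

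**Theorem 3.5.** For every $\delta\in(0,12/7)$ there are three two-dimensional subspaces of $\mathbb R^4$, with intersection $\{0\}$, that have the following property. Let $a_n\in[0,1)$, $\alpha_n>0$ and $\delta_n\in(0,2)$ tend to $0$, $1$ and $\delta$, respectively. Then for a nonempty open set of pairs $(u_0,u_1)$, the scheme (1.2) with $m_2=0$ meets no ties and $\|u_n\|$ grows exponentially.

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, with Hermitian product $(\cdot,\cdot)$. Put $\lambda=\delta/2$ and $\omega=e^{2\pi i/3}$. For $j$ modulo $3$, define

$$b_j=(\sqrt\varepsilon,\ \sqrt{1-\varepsilon}\,\omega^j),\qquad C_j=\{x:(x,b_j)=0\}.$$

Then $(I-P_{C_j})x=(x,b_j)b_j$.

**Step 1.** We show that the cyclic order $i_n\equiv n$ is unstable. With $U=\operatorname{diag}(1,\omega)$, the state $Z_n=(U^{-n}u_n,U^{-n}u_{n-1})$ of a cyclic run satisfies $Z_{n+1}=M_nZ_n$. The matrices $M_n$ converge to the matrix $M$ of the recursion

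$$x_n=2u_n-u_{n-1},\qquad u_{n+1}=x_n-\lambda(x_n,b_n)b_n.$$

At $\varepsilon=0$, the matrix $M$ has the double eigenvalue $1$ and two eigenvalues of modulus $\sqrt{1-\lambda}$.

Let $\Phi(z)=-\lambda(2z-1)/(z-1)^2$. For $q\neq1$ near $1$, the sequence

$$u_n=-\lambda\Big(\frac{\sqrt\varepsilon\,q^{n+1}}{(q-1)^2},\ \frac{\sqrt{1-\varepsilon}\,(\omega q)^{n+1}}{(\omega q-1)^2}\Big)$$

satisfies $u_{n+1}-2u_n+u_{n-1}=-\lambda q^nb_n$ and

$$(x_n,b_{n+j})=q^n\big[\varepsilon\Phi(q)+(1-\varepsilon)\omega^{-j}\Phi(\omega q)\big]. \tag{3.12}$$

So $q$ is an eigenvalue of $M$ if $\varepsilon\Phi(q)+(1-\varepsilon)\Phi(\omega q)=1$. With $q=1+\sqrt\varepsilon\,\zeta$, this equation becomes

$$\zeta^2\big[1-(1-\varepsilon)\Phi(\omega q)\big]=-\lambda(2q-1).$$

The number $\varphi=\Phi(\omega)=\lambda(2-\bar\omega)/3$ is not real. At $\varepsilon=0$, the equation therefore has simple roots $\pm\zeta_0$ with $\operatorname{Re}\zeta_0>0$. The implicit function theorem, with parameter $\sqrt\varepsilon$, gives eigenvalues $q_\pm=1\pm\sqrt\varepsilon\,\zeta_0+O(\varepsilon)$. For small $\varepsilon>0$ we have $|q_+|>1$, and the other three eigenvalues lie in the open unit disc.

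**Step 2.** We show that the maximal-residual rule follows the cyclic order near the unstable eigenvector $Z_+$. For $q=q_+$, the bracket in (3.12) equals $1$ when $j=0$. For $j=1,2$, it tends to $1-\varphi+\omega^{-j}\varphi$ as $\varepsilon\to0$. The squared moduli of these limits are

$$1-2\lambda+\tfrac73\lambda^2\qquad\text{and}\qquad1-3\lambda+\tfrac73\lambda^2.$$

Both are below $1$ because $0<\lambda<6/7$. Fix $\varepsilon$ small enough for these strict inequalities and Step 1 to hold.

Give the invariant complement of $Z_+$ a norm in which $M$ is a strict contraction. Consider the open cone of vectors $cZ_++Z'$, with $Z'$ in that complement and $\|Z'\|<\eta|c|$. For small $\eta$ and all $n\ge n_0$ with $n_0$ large, the following hold on this cone:

- the cyclic index is the unique farthest one;
- $M_n$ maps the cone into itself;
- $M_n$ multiplies $|c|$ by at least a fixed number greater than $1$.

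So every run with $Z_{n_0}$ in the cone diverges exponentially.

**Step 3.** We pull the cone back to time $1$. Given $(u_{n+1},u_n)$, put $v=(u_{n+1}-a_nu_n)/(1-a_n)$. On an open dense set of pairs, $v$ has a unique farthest plane $C_i$. With $\lambda_n=\delta_n/2$, set

$$x_n=v+\frac{\lambda_n}{1-\lambda_n}(v,b_i)b_i,\qquad u_{n-1}=u_n-\frac{x_n-u_n}{\alpha_n}.$$

The distance to $C_i$ increases by $\|x_n-v\|$, and the other distances increase by no more. So $C_i$ is the unique farthest plane from $x_n$, and (1.2) maps $(u_n,u_{n-1})$ to the given pair. Locally this map is a linear isomorphism. Hence the preimage of a nonempty open set contains a nonempty open set without ties. Apply this $n_0-1$ times. ∎

The derivations of (3.4) and (3.5) use only convexity, separability of $\psi$, and the descent inequality in one block. They therefore also give deterministic accelerated greedy coordinate methods.

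**Corollary 3.1.** Let $F$ be convex and differentiable on a product of $m$ Hilbert spaces, with each partial gradient $1$-Lipschitz in its own block. Let $\psi$ be separable, proper, lower semicontinuous, convex and finite at $0$. Suppose that $c$ minimizes $G=F+\psi$.

1. Run (3.2) and (3.3) with $L=1$ and $\ell_{n,i}=\langle\nabla_iF(y_n),\cdot\rangle+\psi_i$, copying into $z_n$ the block of $\tilde z_n$ with the largest score. Then
$$G(w_n)-G(c)\le\frac{16m^2}{n^2}\Big(G(0)-G(c)+\tfrac12\|c\|_2^2\Big).$$
2. If $\psi=0$, the recursion in the proof of Theorem 3.2, with $r_n=-\nabla F(y_n)$, satisfies (3.5).

**Remark 3.1.** (i) If $c$ has $k$ nonzero blocks, then $\|c\|_1\le\sqrt k\|c\|_2$. The second bound of Theorem 3.2 is then $O(\sqrt{km\log m}\,\|c\|_2/n)$, compared with the randomized bound of order $m\|c\|_2/n$.

(ii) For $a=\alpha=0$, $\delta=2$ and hyperplanes, (1.2) is matching pursuit. So $\gamma(\frac12)=0.182\ldots$ by [6, 7].

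(iii) Like (1.2), both new algorithms inspect all $m$ constraints in every iteration. Theorem 3.3 counts the constraints that enter the update. This count reflects the cost when residuals can be updated cheaply, as in Example 3.1. When they must all be recomputed, we claim no advantage over accelerated simultaneous methods.

**Example 3.1.** Consider $m$ consistent linear equations with unit normals and a stored Gram matrix. The residual vectors of $u_n$, $v_n$, $x_n$ and $\bar x_n$ can be updated with at most two columns of that matrix. So an iteration of either algorithm costs $O(m)$ operations in the dual variables, while a simultaneous step with a dense Gram matrix costs $O(m^2)$. The same holds for Algorithm 3.1 with linear inequalities.

**Example 3.2.** Take $a=\frac12$, $\delta=2$ and a finite cap in (1.2). Then $\theta=3/(4+2\alpha)$. As $\alpha$ increases from $0$ to $1$, the worst-case exponent falls strictly from $\gamma(\frac34)$ to $\gamma(\frac12)=0.182\ldots$.

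## 4. Conclusions

The effect of inertia on a greedy method for Problem (1.1) depends on the selection rule. Under the maximal-residual rule, constant inertia in the range (A3) lowers the worst-case exponent, and inertia of Nesterov type can cause divergence on three planes. A rule that remembers earlier corrections gives strong convergence without an on-line rule. Under the source condition it also gives the order $m/n$, which is optimal for block methods when $n\ge m$.

We have not decided whether the factor $\sqrt{\log m}$ in Theorem 3.2 can be removed, or whether that theorem extends to general convex sets.
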